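# How Many Shared Features Does Multi-Task Fitted Q-Iteration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi Fitted $Q$-Iteration (MFQI) regresses the Bellman targets of $T$ tasks on $K$ shared features. Suppose that $r$ features represent all the true value functions, and that features are unrestricted and regressions exact, so that each task trained alone converges. We ask how large $K$ must be for the joint iteration to converge. For policy evaluation under a common stationary distribution, the answer is exactly $K>r\gamma^2/(1-\gamma^2)^2$. When each task is sampled from its own stationary distribution, no such threshold exists. For every discount factor $\gamma$ above an absolute constant, MFQI can be trapped at every width that is a power of two, and at every width up to $2^{\Omega((1-\gamma)^{-2})}$, even if all tasks have the same value function. The proof rests on a robust Kochen–Specker property of stabilizer states. Finally, drawing the width at random in each iteration restores convergence with $O(r/(1-\gamma)^2)$ features, for arbitrary stationary distributions and for features computed by deep subnetworks.

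## 1 Introduction

In Multi-Task Reinforcement Learning (MTRL), one network often approximates the value functions of several tasks, using shared features and one output head per task. D'Eramo et al. (2020) support this design by showing that the statistical cost of the shared layers vanishes as the number of tasks grows. They also observe that the representation must be large enough for all the tasks, and leave this tradeoff unquantified.

A natural guess is that the representation is large enough once it contains the true value functions. However, fitted iteration regresses on bootstrapped targets. When tasks have different dynamics, their targets need not share any structure, even if their solutions do. The bounds of D'Eramo et al. charge this mismatch to a residual term $\varepsilon^*_{\mathrm{avg},k}$, and do not determine when it tends to zero.

We study this problem in a model where sharing is the only possible cause of failure. Our contribution has three parts, with all proofs in Appendix A.

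1. For a common sampling distribution, we find the exact number of features that guarantees on-policy convergence. We also find the coverage level beyond which no such number exists.
2. For task-specific on-policy distributions, we show that arbitrarily wide networks can fail on tasks that need a single feature.
3. We give two remedies. A random width removes the second failure. Under a common distribution, a ridge penalty lowers the required width from quadratic to linear in the horizon.

None of the guarantees assumes that the network class is closed under Bellman updates.

## 2 Preliminaries

Consider $T$ Markov Decision Processes on $\mathcal X=\mathcal S\times\mathcal A$, with $\mathcal A$ finite, discount factor $\gamma\in(0,1)$, and rewards bounded by $R_{\max}$. Task $t$ has transition kernel $P_t$, optimal Bellman operator $\mathcal T_t$ with fixed point $Q_t^*$, and sampling distribution $\nu_t$. For $Q=(Q_1,\dots,Q_T)$, write $\mathcal TQ=(\mathcal T_tQ_t)_t$ and $\|Q\|^2=\sum_t\|Q_t\|^2_{L^2(\nu_t)}$.

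The tasks have *coverage* $C\ge1$ if $\nu_tP_t^\pi\le C\nu_t$ for every task and policy. Jensen's inequality then gives
$$\|\mathcal TQ-Q^*\|\le\beta\|Q-Q^*\|,\qquad \beta=\gamma\sqrt C. \tag{1}$$
The tasks are *on-policy* if there is one action and each $\nu_t$ is stationary for $P_t$. This is policy evaluation, and $\beta=\gamma$.

The networks of *width* $K$ form the class
$$\mathcal Q_K=\{Q:\ Q_t(x)=\langle f_t,h(x)\rangle,\ \ h:\mathcal X\to\mathbb R^K,\ f_t\in\mathbb R^K\},$$
where $h$ is any square-integrable map. With unlimited data, MFQI is
$$Q_{k+1}\in\arg\min_{Q\in\mathcal Q_K}\|Q-\mathcal TQ_k\|. \tag{2}$$
We assume that minimizers exist, as they do in all our examples. If $K\ge T$, and in particular for a single task, (2) is exact value iteration. Unless stated otherwise, $Q^*\in\mathcal Q_r$ with $1\le r\le K$.

Like the MFQI experiment of D'Eramo et al., this model has no task-specific input layers. Theorem 5 allows them.

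## 3 Theoretical analysis

### 3.1 Common sampling distribution

Let $\nu_t=\nu$ for all $t$. The targets $Y=\mathcal TQ_k$ form an operator $\mathbb R^T\to L^2(\nu)$, and (2) truncates its singular value decomposition. We start from the matrix form of a known inequality for sparse vectors.

**Lemma 1** (after Theorem 1 of Shen & Li, 2018). *Let $\kappa>1$ solve $\kappa-1/\kappa=\sqrt{r/K}$. If $Q$ is a best approximation of $Y$ in $\mathcal Q_K$, then $\|Q-Z\|\le\kappa\|Y-Z\|$ for all $Z\in\mathcal Q_r$.*

Bellman operators act on each task separately and must come from Markov kernels. Nevertheless, they can realize the worst case of Lemma 1 at every iteration. Define
$$H(\beta)=\frac{\beta^2}{(1-\beta^2)^2}.$$

**Theorem 2.** *For tasks with a common sampling distribution:*

*(a) If $\beta<1$ and $K>rH(\beta)$, then $\kappa\beta<1$ and $\|Q_k-Q^*\|\le(\kappa\beta)^k\|Q_0-Q^*\|$.*

*(b) If $K\le rH(\gamma)$, there are $2Kr$ on-policy tasks with $Q^*\in\mathcal Q_r$ for which (2) has a fixed point whose features are orthogonal to every $Q_t^*$, and every $Q_t^*$ is nonzero. If $K<rH(\gamma)$, the minimizer in (2) is unique at this point. If $K\le(r-1)H(\gamma)$, the point is locally attracting.*

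*(c) If $\gamma\sqrt C>1$, there are arbitrarily large $T$, widths $K>T/2$, and tasks with coverage $C$ and zero rewards on which (2) diverges geometrically from some $Q_0$.*

**Remarks.** By (a) and (b), width $K$ guarantees convergence for all on-policy families with a common distribution, and all initializations, if and only if $K>rH(\gamma)$. Since $H(\gamma)\sim\frac14(1-\gamma)^{-2}$, this is about $95r$ at $\gamma=0.95$ and $2475r$ at $\gamma=0.99$. The natural guess $K=r$ is safe exactly when $\gamma<(\sqrt5-1)/2$. At the fixed point in (b), every task is estimated worse than by the zero function. Part (c) shows that the condition $\beta<1$ is sharp, apart from the boundary case.

### 3.2 Task-specific sampling distributions

In practice each task fills its own replay memory. If every task is on-policy, (1) still holds with $\beta=\gamma$, in the same norm that the regression minimizes. One might therefore expect Theorem 2(a) to survive with another constant. It does not.

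**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that the binary expansion of $K$ has fewer than $c\gamma^2/(1-\gamma)^2$ ones. Then there are $T\le2^{O(\log^2(2K))}$ on-policy tasks such that:*

- *each task is a finite, ergodic, reversible Markov chain with rewards in $[-1,1]$;*
- *all tasks have the same value function, with values in $\{0,1\}$, so that $r=1$;*
- *MFQI never leaves a certain nonempty, relatively open subset of $\mathcal Q_K$, on which $\|Q_t-Q_t^*\|_\infty\ge1$ for every task $t$.*

**Remarks.** Once $c\gamma^2>(1-\gamma)^2$, the theorem covers every power of two, as well as every $K<2^{c\gamma^2/(1-\gamma)^2}-1$. Each regression is solved globally, so the trap is not a failure of the optimizer. The states carrying the large errors are rare under $\nu_t$. Theorem 5(b) shows that large ratios between the distributions are necessary for such an example.

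The difficulty is that one spare feature would be enough to represent $Q^*$. The example must therefore make the release of *any one* of the $K$ features cost a constant fraction of the total squared error. Under a common distribution, the cheapest feature costs only a fraction $O(1/K)$.

We obtain this rigidity from a geometric lemma. A *frame* in $\mathbb R^n$ is a set of $n$ mutually orthogonal lines. Given sets of lines $B\subseteq U$, a line of $U$ is *blocked* if it belongs to no frame contained in $U\setminus B$.

**Lemma 4.** *There is an absolute constant $A$ such that, for every $n=2^q$, the set $U_n$ of real stabilizer lines in $\mathbb R^n$ has the following property: every $B\subseteq U_n$ blocks at most $A|B|$ lines.*

If $U$ is a single frame, one line blocks $n$. The point of the lemma is that $A$ does not depend on the dimension.

### 3.3 Discussion

The tradeoff between features and tasks depends on how data are collected. With a common distribution, the sufficient width is independent of $T$ and is set by the horizon. With task-specific distributions and $\gamma$ close enough to one, any threshold valid for all families of at most $T$ tasks is at least $2^{\Omega(\sqrt{\log T})}$.

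These results are consistent with the bounds of D'Eramo et al., because $\varepsilon^*_{\mathrm{avg},k}$ does not tend to zero in our examples. Their MFQI experiment uses 30 shared units for at most 8 tasks, so the rank constraint is inactive there. The constraint becomes active in the many-task limit, which is where sharing is meant to pay off.

## 4 Restoring convergence

### 4.1 Random width

The example of Theorem 3 is tuned to one width, and no example can be tuned to many widths at once. This holds for any classes $\mathcal Q_1,\mathcal Q_2,\dots$ such that
$$\theta Q+\theta'Q'\in\mathcal Q_{K+K'}\qquad\text{for all }Q\in\mathcal Q_K,\ Q'\in\mathcal Q_{K'},\ \theta,\theta'\in\mathbb R. \tag{3}$$
For instance, each feature may be computed by its own deep subnetwork of fixed architecture, with task-specific input layers, followed by linear heads.

**Theorem 5.** *Let the distributions $\nu_t$ be arbitrary, and let $\beta<1$.*

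*(a) Assume (3). At each iteration, draw the width independently and uniformly from $\{r,\dots,r+M-1\}$. Then*
$$\big(\mathbb E\|Q_k-Q^*\|^2\big)^{1/2}\le\Big[\beta\big(1+\sqrt{r/M}\big)\Big]^k\|Q_0-Q^*\|.$$
*In particular, MFQI converges if $M>r\beta^2/(1-\beta)^2$.*

*(b) For the classes of Section 2, suppose that $\nu\le\nu_t\le\Lambda\nu$ for some measure $\nu$ and all $t$. Then MFQI converges at every fixed width $K>4\Lambda r\beta^2/(1-\beta)^2$.*

**Remarks.** The requirement on $M$ is within a factor $(1+\beta)^2<4$ of the threshold in Theorem 2. Part (a) needs neither convexity nor any relation between the sampling distributions.

### 4.2 Ridge penalty

We return to a common distribution $\nu$. *Ridge MFQI* minimizes
$$\|Q-Y\|^2+\tau\Big(\sum_j\|h_j\|_{L^2(\nu)}^2+\sum_t|f_t|^2\Big),$$
where $\tau$ is the $(K+1)$-st singular value of the targets $Y$. Its solution replaces each singular value $\sigma_i$ by $(\sigma_i-\tau)_+$ (Srebro et al., 2005; Cai et al., 2010).

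**Theorem 6.** *(a) The ridge solution satisfies the inequality of Lemma 1 with $\kappa^2=(K+1)/(K+1-r)$. Hence ridge MFQI converges geometrically if $\beta<1$ and $K+1>r/(1-\beta^2)$.*

*(b) Let $K<r/(1-\gamma^2)-r$. Consider any map from targets to networks that uses their top $K$ singular functions as features, with arbitrary heads. There are on-policy tasks with $Q^*\in\mathcal Q_r$ on which the resulting iteration has a fixed point other than $Q^*$.*

Theorems 2(a) and 6(a) tolerate sampling noise and approximate sharing. Let $|\mathcal X|=N$ and $Q_{\max}=R_{\max}/(1-\gamma)$. At each iteration, let each task average its targets over at least $n\nu(x)$ fresh independent transitions from each $x$, with bootstrapped values clipped to $[-Q_{\max},Q_{\max}]$.

**Corollary 7.** *Suppose that $\|Q^*-Z\|\le\varepsilon\sqrt T$ for some $Z\in\mathcal Q_r$. Run plain or ridge MFQI from $Q_0=0$, and assume that the corresponding $\kappa$ satisfies $\kappa\beta<1$. With probability at least $1-\delta$,*
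$$\frac{\|Q_k-Q^*\|}{\sqrt T}\le(\kappa\beta)^kQ_{\max}+\frac{\kappa}{1-\kappa\beta}\left(2\varepsilon+5Q_{\max}\sqrt{\frac{(K+r+1)\big(N+T+\ln\frac k\delta\big)}{nT}}\right).$$

**Remarks.** The size of the state-action space is divided among the tasks. The only approximation term concerns $Q^*$ itself.

## 5 Related works

Multi-task fitted iteration appears in Calandriello et al. (2014) and Borsa et al. (2016). Hu et al. (2021) and Lu et al. (2022) prove benefits of sharing under a small multi-task inherent Bellman error, which assumes that targets share a representation too. Manda & Bharadwaj (2025) analyze finite-horizon MFQI through a stagewise recursion.

The closest setting is that of Bai et al. (2025). They study temporal-difference learning with a truncated singular value decomposition, and state convergence for every $K\ge r$ when all tasks have the same transition kernel. Our tasks have different kernels.

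For one task, on-policy convergence is classical for linear classes (Tsitsiklis & Van Roy, 1997) and extends to convex ones (van der Laan & Kallus, 2025). Off-policy divergence goes back to Baird (1995). In our counterexamples, each task alone is solved without any approximation.

Lemma 1 is due to Shen & Li (2018) in the vector case. In constrained optimization, overparameterization quadratic in the condition number appears in Jain et al. (2014), whose restriction argument we use in Corollary 7. Liu & Barber (2020) show that shrinkage makes this dependence linear, and lift thresholding inequalities from vectors to matrices. Theorem 6 follows their idea.

Weighted low-rank approximation is known to have spurious local minima (Srebro & Jaakkola, 2003). Theorem 3 needs more, since its trap must withstand global regression.

Zakharov (2023) proved that measurable subsets of the sphere with density above an absolute constant contain an orthonormal basis. Lemma 4 is a finite counterpart, and its base case is the contextuality square of Mermin (1990) and Peres (1991). The telescoping in Theorem 5(a) is an energy-increment argument, as in Frieze & Kannan (1999).

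## 6 Conclusion

A shared representation that contains every true value function can still be too narrow for MFQI. We determined the exact on-policy width under a common distribution, showed that no analogous threshold exists under task-specific distributions, and recovered the same order by randomizing the width. The results concern linear heads and exact regression, and the lower bounds are worst-case over tasks and initializations. We do not know whether Theorem 3 holds at every width, or with polynomially many tasks.

## A Proofs

### A.1 Common sampling distribution

**Proof of Lemma 1 and Theorem 6(a).** We may assume $K<T$. In both cases $Q$ has the singular vectors of $Y$, with singular values $0\le q_i\le\sigma_i$. Put $\lambda=\kappa^2$ and $\tau=\sigma_{K+1}$. Then
$$\lambda\|Y-Z\|^2-\|Q-Z\|^2=\lambda\|Y\|^2-\|Q\|^2-2\langle\lambda Y-Q,Z\rangle+(\lambda-1)\|Z\|^2.$$
By the Eckart–Young theorem, the minimum of the last two terms over $Z\in\mathcal Q_r$ is $-\sum_{i\in I}(\lambda\sigma_i-q_i)^2/(\lambda-1)$, for some set $I$ of $r$ indices. Expanding, it suffices to show
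$$\sum_{i\notin I}(\lambda\sigma_i^2-q_i^2)\ \ge\ \frac{\lambda}{\lambda-1}\sum_{i\in I}(\sigma_i-q_i)^2. \tag{4}$$

For truncation, let $j$ indices of $I$ exceed $K$. The left side is at least $(K-r+j)(\lambda-1)\tau^2$, and the right side is at most $j\lambda\tau^2/(\lambda-1)$. So (4) follows from $(\lambda-1)^2/\lambda=r/K$ and $(K-r+j)r\ge jK$.

For ridge, each $i\le K+1$ has $\lambda\sigma_i^2-(\sigma_i-\tau)^2\ge\lambda\tau^2$. The left side is thus at least $(K+1-r)\lambda\tau^2$. The right side is at most $r\lambda\tau^2/(\lambda-1)$, which is the same number. Convergence follows from (1). ∎

**Proof of Theorem 2(a).** Combine Lemma 1 with (1). The inequality $\kappa<1/\beta$ is equivalent to $\sqrt{r/K}<1/\beta-\beta$, that is, to $K>rH(\beta)$. ∎

For the lower bounds, let $\nu$ be uniform on the unit sphere of $\mathbb R^{K+r}$, and let $E\subset L^2(\nu)$ be the space of linear functions.

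**Lemma 8.** *Let $Q,Y,Z\in E^T$. Suppose that $e_t=Q_t-Z_t\ne0$ and $e_t'=Y_t-Z_t$ satisfy $\|e_t'\|\le\gamma\|e_t\|$. Then there are on-policy tasks with $Q^*=Z$ such that each $P_t$ preserves $E^\perp$ and*
$$\gamma P_tg=\langle g,e_t\rangle\,e_t'/\|e_t\|^2\qquad(g\in E).$$
*In particular, $\mathcal TQ=Y$.*

*Proof.* The prescribed action of $P_t$ on $E$ has norm at most one, so it is a finite convex combination of orthogonal maps. Each of these is induced by an isometry of the sphere. Let task $t$ apply a random isometry with the corresponding probabilities. This preserves $\nu$, $E$ and $E^\perp$. Take the reward $Z_t-\gamma P_tZ_t$. ∎

**Proof of Theorem 2(b).** Let $a_1,\dots,a_K,b_1,\dots,b_r$ be an orthonormal basis of $E$. Index the tasks by $t=(i,j,\sigma)$ with $\sigma=\pm1$, and set
$$Y_t=a_i+\sigma s\,b_j,\qquad Z_t=\sigma z\,b_j. \tag{5}$$
The operator $G=\sum_tY_t\otimes Y_t$ has eigenvalue $2r$ on each $a_i$ and $2Ks^2$ on each $b_j$. Truncation projects each $Y_t$ on a top $K$-dimensional eigenspace of $G$.

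Take $z=1/\gamma$ and $s=1/\gamma-\gamma=H(\gamma)^{-1/2}$. Then $Ks^2\le r$, so $\bar Q_t=a_i$ is a best approximation of $Y$. It is unique if $Ks^2<r$. The errors $e_t=a_i-\sigma zb_j$ and $e_t'=a_i-\sigma\gamma b_j$ satisfy $\|e_t'\|=\gamma\|e_t\|$, so Lemma 8 makes $\bar Q$ a fixed point.

Now assume $\Delta=r-Ks^2\ge1$. The spectral gap makes the iteration smooth near $\bar Q$. It suffices to show that its derivative has spectral radius below one.

A perturbation in $(E^\perp)^T$ changes the Gram matrix of the targets only to second order. On this invariant subspace, the derivative is therefore $(\gamma P_t)_t$ followed by a fixed orthogonal projection in $\mathbb R^T$. Its norm is at most $\gamma$.

On $E^T$, the iteration factors through the numbers $c_t=\langle Q_t-Z_t,e_t\rangle/\|e_t\|^2$, because the targets are $c_ta_i+\sigma(z-\gamma c_t)b_j$. Perturb $c_t=1$ by $\delta_t$. To first order, the $(a_i,b_j)$ entry of $G$ changes by $(z-2\gamma)(\delta_{ij+}-\delta_{ij-})$. The spectral projection changes only in its off-diagonal blocks, with entries
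$$\theta_{ij}=\frac{(z-2\gamma)(\delta_{ij+}-\delta_{ij-})}{2\Delta}.$$
Hence the next iterate of task $t$ changes by $\delta_ta_i+\sum_{j'}\theta_{ij'}b_{j'}+\sigma s\sum_{i'}\theta_{i'j}a_{i'}$. Pairing with $e_t$, the next perturbation of $c_t$ is $(\delta_t-\sigma\gamma\theta_{ij})/(1+z^2)$.

On perturbations that are even and odd in $\sigma$, the eigenvalues are respectively
$$\frac{\gamma^2}{1+\gamma^2}\qquad\text{and}\qquad\frac{\gamma^2}{1+\gamma^2}\Big(1+\frac{2\gamma^2-1}{\Delta}\Big).$$
Both lie in $(0,1)$. ∎

**Proof of Theorem 6(b).** Use (5) with $s^2=(1-\gamma^2)/\gamma^2$ and $z=s/(1-\gamma^2)$. Since $Ks^2<r$, the map returns functions $Q_t$ in the span of the $a_i$. Thus
$$\|Y_t-Z_t\|^2=1+(z-s)^2=\gamma^2z^2\le\gamma^2\|Q_t-Z_t\|^2,$$
and Lemma 8 applies. ∎

**Proof of Theorem 2(c).** Let $T=4^q$ and $S=(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes q}$. This is a symmetric sign matrix with unit diagonal and $S^2=TI$. Denote its columns by $S_i$. The projection $\Pi=(I+S/\sqrt T)/2$ has rank $K=(T+\sqrt T)/2$, and $(\Pi S)_{tt}=(1+\sqrt T)/2$. Put $L=\lceil\log_CT\rceil$, and define $\mu>0$ by $\mu^{L+1}=(1+\sqrt T)/2$.

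The states are $(\sigma,i,j)\in\{\pm1\}\times[T]\times\{0,\dots,L\}$, with $\nu$ proportional to $C^j$. For $j\ge1$, every task lowers $j$ by one. From $(\sigma,i,0)$, task $t$ moves to $(\sigma S_{it},t,L)$. The tasks have coverage $C$ because $T\le C^L$.

Let $Q(\sigma,i,j)=\sigma\mu^{-j}\Pi S_i\in\mathbb R^T$. Its target is $\gamma\mu Q$ on levels $j\ge1$, and $\gamma\mu\sigma S_i$ on level $0$. The Gram matrix of the targets is therefore a positive combination of $\Pi$ and $I$. So regression applies $\Pi$ and returns $\gamma\mu Q$. By homogeneity, $Q_k=(\gamma\mu)^kQ$. Finally, $\mu\to\sqrt C$ as $q\to\infty$. ∎

### A.2 Stabilizer lines

Let $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The real Pauli group on $\mathbb R^n$, $n=2^q$, consists of the signed $q$-fold tensor products of $I,\mathsf X,\mathsf Z,\mathsf{XZ}$. Let $\mathcal W$ be the set of its symmetric elements other than $\pm I$.

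A *stabilizer line* is a line that is the common fixed space of $q$ commuting elements of $\mathcal W$. Thus $|U_n|\le(2n^2)^q$. Let $U_W$ be the set of stabilizer lines in the $+1$ eigenspace of $W$. We use three standard facts (Gottesman, 1997; Nebe et al., 2001).

- **(S1)** Each line lies in $U_W$ for exactly $n-1$ elements $W\in\mathcal W$. For a unit vector $u$ on the line, $g_W(u)=\langle u,Wu\rangle$ equals $\pm1$ on $U_{\pm W}$ and $0$ elsewhere.
- **(S2)** The Pauli group permutes $U_n$, and its orbits are frames. If $W'\neq\pm W$, some Pauli matrix commutes with one of $W,W'$ and anticommutes with the other.
- **(S3)** The orthogonal normalizer of the Pauli group is transitive on $\mathcal W$. Consequently, each $U_W$ is an isometric copy of $U_{n/2}$.

**Proof of Lemma 4.** Let $A_n$ be the best constant for $U_n$. By (S2), $A_n\le n$. We show that this bound is strict for $n=4$, and then amplify the gap.

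*Base case.* Up to sign, $\mathcal W$ consists of the entries of
$$\begin{matrix}\mathsf X\otimes I&I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\ I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\ \mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf{XZ}\otimes\mathsf{ZX}.\end{matrix}$$
The joint eigenlines of the rows and columns partition $U_4$ into six frames. Each row and column has product $I$, except the last column, whose product is $-I$.

Suppose that a nonempty $B$ blocks $4|B|$ lines. Then each of the six frames contains at most one line of $B$, and each of them that meets $B$ is entirely blocked.

Let $\ell\in B$ lie in the frame of some row or column, and let $W$ be one of its three matrices. The two lines of this frame whose $W$-eigenvalue differs from that of $\ell$ avoid $B$. The other frame associated with $W$ has two lines with the same $W$-eigenvalue as $\ell$. These four lines form a frame, which must meet $B$ because the first two are blocked. So the other frame associated with $W$ contains a line of $B$ with the same $W$-eigenvalue as $\ell$.

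By connectivity, all six frames meet $B$, and their lines in $B$ assign a consistent sign to each of the nine matrices. The product of the nine signs is $1$ by rows and $-1$ by columns. This contradiction gives $A_4<4$.

*Variance estimate.* Let $B$ have density $b>0$ in $U_n$ and density $b_W$ in $U_W$. Put $d_W=(b_W-b_{-W})/2$. By (S1) and (S3), each $U_W$ has density $\alpha=(n-1)/|\mathcal W|$.

In $L^2$ of the uniform measure on $U_n$, we have $\|g_W\|^2=2\alpha$ and $\langle1_B,g_W\rangle=2\alpha d_W$. By (S2), the functions $g_W$, one for each pair $\pm W$, are orthogonal. Each of them sums to $\operatorname{tr}W=0$ over every orbit.

Subtract from $1_B$ its mean on each orbit. The result has squared norm at most $b(1-1/n)$, since every nonzero orbit mean is at least $1/n$. For uniform $W$, Bessel's inequality gives $(n-1)\,\mathbb E d_W^2\le b(1-1/n)$, that is,
$$\mathbb E\,d_W^2\le b/n. \tag{6}$$

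*Recursion.* Write $A'=A_{n/2}$. Draw $W$ uniformly, and then a uniform line of $U_W\cup U_{-W}$. This line is uniform in $U_n$. Let $\mathcal E$ be the event $A'\max(b_W,b_{-W})\ge1$.

Outside $\mathcal E$, both eigenspaces contain frames that avoid $B$. A line unblocked within its own eigenspace is then unblocked in $U_n$. So the conditional probability of being blocked is at most $\psi_W=A'(b_W+b_{-W})/2$.

On $\mathcal E$, set $\psi_W=1$, which is at most $A'(b_W+b_{-W})/2+A'|d_W|$.

Then $\psi=\mathbb E\psi_W$ bounds both the blocked fraction and $\Pr(\mathcal E)$. By Cauchy–Schwarz and (6),
$$\psi\le A'b+A'\sqrt{\psi b/n},\qquad\text{so}\qquad\frac n{A'}\le\frac{nb}\psi+\sqrt{\frac{nb}\psi}.$$
Choose $B$ attaining $A_n$, so that $\psi\ge A_nb$. With $x_n=n/A_n$, we get
$$2x_{n/2}\le x_n+\sqrt{x_n}. \tag{7}$$

Since $\sqrt x\le(1+x)/2$, (7) implies $x_n-1\ge\frac43(x_{n/2}-1)$. As $x_4>1$, the numbers $x_{2^q}$ grow at least geometrically in $q$. By (7) again, $A_n/A_{n/2}\le1+x_n^{-1/2}$. The product of these bounds converges, so $\sup_nA_n<\infty$. ∎

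### A.3 Task-specific sampling distributions

**Proof of Theorem 3.** Take $c=1/(8A)$. Write $K$ as a sum of $m$ distinct powers of two $n_j$, and let $U$ be the union of the sets $U_{n_j}$, placed in orthogonal subspaces of $\mathbb R^K$. Give each line of $U_{n_j}$ the weight $\omega=1/(m|U_{n_j}|)$. For every $B\subseteq U$,
$$\omega(\text{blocked lines})\le mA\,\omega(B). \tag{8}$$
Indeed, if the right side is below one, every $U_{n_j}$ contains a frame of its subspace that avoids $B$, and Lemma 4 applies to each separately.

*The tasks.* There is one task for each unit vector $u$ spanning a line of $U$. There are two states $p_v,q_v$ for each such vector $v$. For task $u$, call a state

- *heavy* if it is $q_{-u}$, or $p_v$ with $v\perp u$;
- *light* if it is $p_u$ or $q_u$;
- *negligible* otherwise.

Fix a small $\eta>0$. Let $\nu_u$ give mass $\eta^3\omega(u)$ to each light state and $\eta^4$ to each negligible state, and divide the rest equally among the heavy states.

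Let $P_u^0$ move a light state to a uniformly random light state and fix all other states. The kernel $P_u$ follows $P_u^0$ with probability $1-\eta$, and otherwise resamples from $\nu_u$. Both components are orthogonal projections in $L^2(\nu_u)$. Hence $P_u$ is reversible and positive semidefinite, and it is ergodic because of the resampling.

Set $V(p_v)=0$ and $V(q_v)=1$. With reward $V-\gamma P_uV$, every task has $Q_u^*=V$.

Let $a=2\gamma/(2-\gamma)$. The hypothesis on $m$ reads
$$a^2>2mA(2-a)^2, \tag{9}$$
and implies $1<a<2$. Define $\bar Q\in\mathcal Q_K$ by
$$\bar Q_u(p_v)=-a\langle u,v\rangle,\qquad\bar Q_u(q_v)=-\langle u,v\rangle.$$
It is exact on heavy states. Its errors at $p_u$ and $q_u$ are $-a$ and $-2$.

From now on, multiply the squared norm by $\eta^{-3}$, which does not affect (2). Asymptotic notation refers to $\eta\to0$, with $K$ and $\gamma$ fixed.

*Step 1: a potential.* For $e=Q-Q^*$ and $P=(P_u)_u$, let $\Phi(Q)=\langle e,(I-\gamma P)e\rangle\ge(1-\gamma)\|e\|^2$. We have $Q-\mathcal TQ=(I-\gamma P)e$ and $I-\gamma P\preceq I$. So every successor $Q'$ of a network $Q\in\mathcal Q_K$ satisfies
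$$\Phi(Q')-\Phi(Q)\le\|Q'-\mathcal TQ\|^2-\|Q-\mathcal TQ\|^2\le0. \tag{10}$$

Let $\xi(Q)$ be the vector of light entries of $Q$, with its $\omega$-weighted norm $|\cdot|$, and put $\bar\xi=\xi(\bar Q)$. Let $D(Q)$ be the contribution of all other entries to $\|e\|^2$. Let $\Phi_0$ and $\mathcal T_0$ be the potential and the Bellman update on light entries, formed with $P^0$ and the same $V$. They do not depend on $\eta$. Since $\|P-P^0\|\le\eta$, networks of bounded potential satisfy
$$\begin{aligned}\Phi(Q)&=\Phi_0(\xi(Q))+(1-\gamma)D(Q)+O(\eta),\\ \|Q-\mathcal TQ\|^2&=|\xi(Q)-\mathcal T_0\xi(Q)|^2+(1-\gamma)^2D(Q)+O(\eta),\\ \xi(\mathcal TQ)&=\mathcal T_0\xi(Q)+O(\eta).\end{aligned} \tag{11}$$

*Step 2: the rank constraint.* Let $\mathcal V$ be the set of vectors $\xi$ such that
$$\big(\xi_u(q_u)\,\xi_{-u}(q_{-u})-1\big)\prod_{i=2}^K\xi_{v_i}(p_{v_i})=0 \tag{12}$$
for every orthonormal basis $u,v_2,\dots,v_K$ of task vectors. Note that $\bar\xi\in\mathcal V$. We claim that, for networks $Q\in\mathcal Q_K$ of bounded potential, every limit point of $\xi(Q)$ as $\eta\to0$ lies in $\mathcal V$.

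Such networks have heavy errors $O(\eta^{3/2})$, light entries $O(1)$, and negligible entries $O(\eta^{-1/2})$. Consider the submatrix with rows $q_u,q_{-u},p_{v_2},\dots,p_{v_K}$ and columns $u,-u,v_2,\dots,v_K$. It has size $K+1$, so its determinant is zero.

Negligible entries occur only in the first two rows. Replacing the heavy entries by their true values therefore changes the determinant by $O(\eta^{3/2}\eta^{-1})$. The resulting matrix is block triangular, and its determinant is the left side of (12). This proves the claim.

*Step 3: $\bar\xi$ is the unique point of $\mathcal V$ nearest to $\mathcal T_0\bar\xi$.* Since $\gamma(a+2)/2=a$, the target $\mathcal T_0\bar\xi$ is $-a$ at $p_u$ and $1-a$ at $q_u$. Hence $|\bar\xi-\mathcal T_0\bar\xi|^2=2(2-a)^2$.

Given $\xi\in\mathcal V$, let $B$ be the set of lines on which $\xi_v(p_v)=0$ for at least one sign of $v$. These entries contribute at least $a^2\omega(B)$ to the squared distance.

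If the line of $u$ is unblocked, (12) forces $xy=1$, where $x=-\xi_u(q_u)$ and $y=-\xi_{-u}(q_{-u})$. Then $|x+y|\ge2$. With $g=a-1\in(0,1)$,
$$(x-g)^2+(y-g)^2=(x+y-g)^2+g^2-2\ge2(2-a)^2,$$
with equality only at $x=y=1$. By (8),
$$|\xi-\mathcal T_0\bar\xi|^2\ge a^2\omega(B)+2(2-a)^2\big(1-mA\,\omega(B)\big).$$
By (9), this exceeds $2(2-a)^2$ unless $B$ is empty. If $B$ is empty, no line is blocked, and equality forces $\xi=\bar\xi$.

*Step 4: $\bar\xi$ is a strict local minimizer of $\Phi_0$ on $\mathcal V$.* A task with light errors $e_p,e_q$ contributes $\omega(u)$ times
$$e_p^2+e_q^2-\frac\gamma2(e_p+e_q)^2=\Big(1-\frac\gamma2\Big)\Big(e_p-\frac a2e_q\Big)^2+\frac{2(1-\gamma)}{2-\gamma}e_q^2.$$
Near $\bar\xi$, the set $B$ is empty, so each line has $xy=1$ with $x,y>0$. Its two values of $e_q^2$ sum to $(1+x)^2+(1+y)^2\ge8$, with equality only at $x=y=1$. In that case the first square vanishes only for $e_p=-a$.

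We can thus fix $\rho>0$, independent of $\eta$, such that $\bar\xi$ is the unique minimizer of $\Phi_0$ on $\mathcal V\cap\{|\xi-\bar\xi|\le\rho\}$, and $\xi_u(q_u)<0$ for all $u$ throughout this ball.

*Step 5: the trap.* Consider the relatively open set
$$\Omega_\eta=\{Q\in\mathcal Q_K:\ |\xi(Q)-\bar\xi|<\rho,\ \ \Phi(Q)<\Phi(\bar Q)+\eta\}.$$
It contains $\bar Q$, and on it each task $u$ has error greater than one in absolute value at $q_u$. It remains to show that $\Omega_\eta$ is invariant for small $\eta$.

Otherwise, along a sequence $\eta\to0$, some $Q\in\Omega_\eta$ has a successor $Q'\notin\Omega_\eta$. By (10), this means $|\xi(Q')-\bar\xi|\ge\rho$. Both potentials are bounded. By Step 2, along a subsequence, $\xi(Q)\to\xi\in\mathcal V$ and $\xi(Q')\to\xi'\in\mathcal V$.

Since $D(\bar Q)=O(\eta)$, the first line of (11) gives
$$\Phi_0(\xi)+(1-\gamma)\limsup D(Q)\le\Phi_0(\bar\xi).$$
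Step 4 then yields $\xi=\bar\xi$ and $D(Q)\to0$.

Finally,
$$|\xi(Q')-\xi(\mathcal TQ)|\le\|Q'-\mathcal TQ\|\le\|Q-\mathcal TQ\|.$$
Passing to the limit with (11) gives $|\xi'-\mathcal T_0\bar\xi|\le|\bar\xi-\mathcal T_0\bar\xi|$. Step 3 forces $\xi'=\bar\xi$, which contradicts $|\xi'-\bar\xi|\ge\rho$. ∎

**Proof of Theorem 5.** Let $Y=\mathcal TQ_k$ and $d_K=\operatorname{dist}(Y,\mathcal Q_K)$, and let $Q$ attain $d_K$. Let $\tilde Y$ be the orthogonal projection of $Y$ on the span of $Q$ and $Q^*$. By (3), $\tilde Y\in\mathcal Q_{K+r}$. Pythagoras' theorem gives
$$\|Q-Q^*\|\le\|Q-\tilde Y\|+\|\tilde Y-Q^*\|\le\sqrt{d_K^2-d_{K+r}^2}+\|Y-Q^*\|. \tag{13}$$

(a) By (3) the classes are nested, so telescoping gives
$$\sum_{K=r}^{r+M-1}(d_K^2-d_{K+r}^2)\le r\,d_r^2\le r\|Y-Q^*\|^2.$$
Take the root mean square of (13) over $K$, apply (1), and iterate.

(b) Let $Z$ attain $d_{K+r}$, so that $\|Z-Q^*\|\le2\|Y-Q^*\|$. Decompose $Z$ into $K+r$ singular components with respect to $\nu$. By Eckart–Young, the smallest $K$ squared singular values sum to at most $\|Z-Q^*\|^2$. The sum $Z'$ of the smallest $r$ components therefore satisfies
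$$\|Z'\|^2\le4\Lambda\frac rK\|Y-Q^*\|^2.$$
Since $Z+\theta Z'\in\mathcal Q_{K+r}$ for all $\theta$, optimality gives $\langle Y-Z,Z'\rangle=0$. As $Z-Z'\in\mathcal Q_K$, we get $d_K^2-d_{K+r}^2\le\|Z'\|^2$. By (13) and (1), each iteration contracts the error by $\beta(1+2\sqrt{\Lambda r/K})<1$. ∎

### A.4 Finite samples

**Proof of Corollary 7.** Write the empirical targets as $\hat Y=Y+\zeta$, where $Y$ is their conditional mean. Clipping moves values toward $Q^*$, so $\|Y-Q^*\|\le\beta\|Q_k-Q^*\|$.

By Hoeffding's lemma, the entries $\sqrt{\nu(x)}\,\zeta_t(x)$ are conditionally independent and sub-Gaussian with variance proxy $Q_{\max}^2/n$. Take $\frac14$-nets of the two unit spheres, of sizes at most $9^N$ and $9^T$. A union bound shows that, with probability at least $1-\delta$, all $k$ iterations satisfy
$$\|\zeta\|_{\rm op}\le5Q_{\max}\sqrt{\big(N+T+\ln(k/\delta)\big)/n}.$$

Let $\Pi$ project $\mathbb R^T$ on the span of the values of $Z$ and the top $\min(K+1,T)$ right singular vectors of $\hat Y$. Its rank is at most $K+r+1$. Applying $\Pi$ preserves these top singular components, so $Q_{k+1}$ is also a solution for the targets $\Pi\hat Y$. Lemma 1 or Theorem 6(a) gives
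$$\|Q_{k+1}-Z\|\le\kappa\|\Pi(\hat Y-Z)\|\le\kappa\Big(\beta\|Q_k-Q^*\|+\varepsilon\sqrt T+\sqrt{K+r+1}\,\|\zeta\|_{\rm op}\Big).$$
Add $\|Z-Q^*\|\le\kappa\varepsilon\sqrt T$ and sum the geometric series. ∎
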